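\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\trans}{^{\top}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calN}{\mathcal{N}}

\begin{document}

\title{\Large A short proof of the asymptotic efficiency of distributed principal support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of \citet{JYY} states that their refined distributed estimator of principal support vector machines has the same limiting distribution as the full-sample estimator. We give a short proof, based on the observation that each update is a Newton step in the parameter and the bandwidth jointly. One uniform bound for the Jacobian then reduces the problem to the deterministic analysis of Newton's method. The argument covers every batch size tending to infinity, all admissible numbers of iterations at once, and the weighted method for binary responses. Our conditions are weaker than those used in the original proof. They include a moment condition and a smoothness condition that the original statement omits, and we show that the statement is false if either is dropped. We also make two corrections to the limiting covariance matrices.
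\end{abstract}

{\bf Key Words:} Distributed estimation; Newton's method; Principal support vector machine; Sufficient dimension reduction

\section{Introduction}

Given a response $Y$ and a predictor $X\in\mathbb R^p$, sufficient dimension reduction \citep{Li91,Cook98} looks for a few linear combinations of $X$ conditionally on which $Y$ and $X$ are independent. The smallest space of coefficient vectors with this property is the central subspace $\mathcal S_{Y\mid X}$, whose dimension we call $d$.

Classical estimators of this subspace rely on inverse regression \citep{Li91} or forward regression \citep{Xia02}. Principal support vector machines \citep{LAL} instead combine the normal vectors of hyperplanes that separate slices of the response. \citet{Shin17} developed a weighted version for binary responses.

For $n$ observations stored in batches of size $m$, \citet{JYY}, henceforth JYY, proposed two distributed implementations. The naive one averages the batch estimators and requires $n=o(m^2)$; it is not our subject. The refined one repeatedly updates a root-$m$ consistent initial value by solving a linear system. Their main result (Theorem 3, with Theorem 6 as its weighted form) is that $C_0\log_2(\log_m n)$ updates give full-sample efficiency.

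The update is built on the smoothed loss of \citet{Hor98}. It was introduced for quantile regression by \citet{CLZ} and for support vector machines by \citet{WYCL}, which are the works closest to JYY. All three papers write the error as $D_{n,h}^{-1}A_{n,h}$, where $h$ is the bandwidth, and expand the matrix $D_{n,h}$ and the vector $A_{n,h}$ separately. In JYY this takes two propositions and six lemmas: a discretization, a concentration bound and a bias calculation for each factor.

We proceed differently. The update is exactly a Newton step for a smoothed score, regarded as a function of the parameter $\theta$ and of $h$, and aimed at $h=0$. So only the Jacobian of this function has to be controlled uniformly. Its expectation is regular because shifting the margin of a hyperplane amounts to rescaling $\theta$, and this removes all integration against densities. Its fluctuation is bounded by one use of Bernstein's inequality. On the resulting event the whole iteration is deterministic, even when the number of updates grows with $n$.

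The ingredients have precedents. Treating a smoothing parameter as an unknown comes from smoothing Newton methods \citep{QSZ}. Averaging shifted indicators underlies convolution smoothing \citep{FGH}. The statistical analysis of Newton steps is classical \citep{Bic75,Rob88}, and \citet{TBZ} study a different distributed algorithm by contraction on a good event. A grid combined with an exponential inequality also appears in JYY. What we add is the reduction of this estimator to a single Jacobian bound. We do not seek the sharp remainders or the growing dimension of \citet{CLZ} and \citet{WYCL}.

The theorem of JYY is not correct exactly as printed, so we state how ours relates to it.
\begin{enumerate}
\item Their proof uses exponential moments and a Lipschitz conditional density, neither of which is among their listed assumptions. We use less: $4+\delta$ moments and a H\"older continuous Hessian. The theorem is false under the listed assumptions alone.
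\item Their proof lets the cost parameter $\lambda$ tend to infinity. In that case we obtain their covariance $\Sigma_M$. We also allow a fixed $\lambda$, for which their formula misses a term.
\item We obtain their covariance $\Sigma_V$ for a suitable basis of the estimated subspace. The orthonormal eigenvectors have a different covariance, which we also give.
\end{enumerate}
Section~\ref{sec:ex} supports each point by a counterexample. The proof itself is in the Appendix and does not use that section.

\section{Principal support vector machines revisited}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, and let $E_n$ denote the sample average. Write $\mu,\Sigma$ for the mean and covariance of $X$, and $\hat\mu,\hat\Sigma$ for their sample versions. Fix dividing points $q_1,\ldots,q_{R-1}$. The quantities below depend on $\ell\in\{1,\ldots,R-1\}$, which we display only when needed. With $\tilde Y=I(Y>q_\ell)-I(Y\le q_\ell)$ and $\theta=(\psi\trans,t)\trans$, put
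\[
W=\tilde Y\,((X-\mu)\trans,-1)\trans,\qquad g(\theta)=1-\theta\trans W,\qquad \Omega=2\lambda^{-1}\diag(\Sigma,0).
\]
The objective of \citet{LAL}, divided by $\lambda$, is
\[
L(\theta)=\tfrac12\theta\trans\Omega\theta+Q(\theta),\qquad Q(\theta)=E\{g(\theta)^+\}.
\]
Its minimizer is $\theta_0=(\psi_0\trans,t_0)\trans$, and the candidate matrix is $M_0=\sum_\ell\psi_{0,\ell}\psi_{0,\ell}\trans$. Let $\calV_0$ hold the $d$ leading unit eigenvectors of $M_0$, and let $D_0$ be the diagonal matrix of their eigenvalues. Replacing $\mu,\Sigma,E$ by $\hat\mu,\hat\Sigma,E_n$ gives $\hat W,\hat g,\hat\Omega$ and the full-sample minimizer $\hat\theta_n=(\hat\psi_n\trans,\hat t_n)\trans$.

We allow $\lambda$ to depend on $n$, with $\lambda\to\lambda_*\in(0,\infty]$. The population quantities at $\lambda_*$ are written $\Omega_*,L_*,\theta_*,M_*$, with $1/\infty=0$. For fixed $\lambda$ they are just $\Omega,L,\theta_0,M_0$. Let $J$ be the Hessian of $Q$, and let $A_*=\Omega_*+J(\theta_*)$. This is the Hessian that JYY denote by $H_{\theta_{0,\ell}}$, taken at $\lambda_*$. Define
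\begin{equation}\label{eq:eta}
\eta_*=2\lambda_*^{-1}\diag\{(X-\mu)(X-\mu)\trans,0\}\theta_*-W I\{g(\theta_*)>0\},
\end{equation}
and let $s_\ell$ consist of the first $p$ coordinates of $-A_*^{-1}\eta_*$. Let $\Gamma=(\nu_1,\ldots,\nu_d)$ and $D=\diag(a_1,\ldots,a_d)$ hold the leading unit eigenvectors and eigenvalues of $M_*$. The signs of all other eigenvectors are aligned with $\Gamma$. With $K_{p,p}$ the commutation matrix, set
\begin{align*}
\Sigma_M&=(I_{p^2}+K_{p,p})\sum_{\ell,\ell'}\{\psi_{*,\ell}\psi_{*,\ell'}\trans\otimes E(s_\ell s_{\ell'}\trans)\}(I_{p^2}+K_{p,p}),\\
\Sigma_V&=(D^{-1}\Gamma\trans\otimes I_p)\Sigma_M(\Gamma D^{-1}\otimes I_p),\qquad
\Sigma_V^\circ=\Phi\Sigma_M\Phi\trans.
\end{align*}
Here $\Phi$ has block rows $\nu_j\trans\otimes(a_jI_p-M_*)^\dagger$, $j=1,\ldots,d$, and $\dagger$ is the Moore--Penrose inverse. JYY have $\Sigma$ in place of $(X-\mu)(X-\mu)\trans$ in \eqref{eq:eta}. The two definitions agree when $\lambda_*=\infty$.

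\section{Refined distributed estimation}

Split the sample into $k$ batches of size $m=n/k$. Let $H$ be a smoothing function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. An example is the function $H_0$ with $H_0'(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Given a bandwidth $h$, the update of JYY sends $\theta$ to the solution $\theta^+$ of
\begin{equation}\label{eq:update}
\big[\hat\Omega+E_n\{\hat W\hat W\trans H'(\hat g/h)/h\}\big]\theta^+
=E_n\big[\hat W\{H(\hat g/h)+H'(\hat g/h)/h\}\big],
\end{equation}
where $\hat g=\hat g(\theta)$. Both sides can be accumulated batch by batch. Starting from $\hat\theta_{(0)}$, the $b$th update produces $\hat\theta_{(b)}$ using
\begin{equation}\label{eq:band}
h_b=\max\{n^{-1/2},\,m^{-2^{b-2}}\}.
\end{equation}
After $B$ updates, one forms $\widetilde M_{(B)}=\sum_\ell\hat\psi_{(B),\ell}\hat\psi_{(B),\ell}\trans$. The central subspace is estimated by the span of its $d$ leading unit eigenvectors $\widetilde\calV_{(B)}$.

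\begin{theorem}\label{th:main}
Let Assumptions 1--3 of the Appendix hold, and let $\hat\theta_{(0),\ell}-\theta_{0,\ell}=O_P(m^{-1/2})$ for each $\ell$. There is a constant $C_0$ such that, for every sequence of positive integers $B\ge\lceil C_0\log_2(\log_m n)\rceil$,
\[
n^{1/2}\vect(\widetilde M_{(B)}-M_0)\to N(0,\Sigma_M)
\]
in distribution. Suppose that Assumption 4 also holds. Then $\overline\calV_{(B)}=\widetilde\calV_{(B)}\widetilde\calV_{(B)}\trans\widetilde M_{(B)}\calV_0D_0^{-1}$ is a basis of the estimated subspace with probability tending to one, and, in distribution,
\[
n^{1/2}\vect(\overline\calV_{(B)}-\calV_0)\to N(0,\Sigma_V),\qquad
n^{1/2}\vect(\widetilde\calV_{(B)}-\calV_0)\to N(0,\Sigma_V^\circ).
\]
\end{theorem}

The batch size may diverge arbitrarily slowly, $B$ has no upper bound, and the initial value may depend on the whole sample. The same argument supplies an initial value and compares the estimator directly with the full-sample one.

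\begin{proposition}\label{pr:full}
Under Assumptions 1 and 2, $\hat\theta_n-\theta_0=O_P(n^{-1/2})$. In particular, the minimizer computed on one batch is a valid initial value. In the setting of Theorem~\ref{th:main}, $\hat\psi_{(B)}-\hat\psi_n=o_P(n^{-1/2})$.
\end{proposition}

\section{Extensions to principal weighted support vector machines}

For $Y\in\{-1,1\}$, take $\tilde Y=Y$ and let $\ell$ index fixed numbers $\pi_1,\ldots,\pi_R\in(0,1)$. Following \citet{Shin17}, give an observation the weight $w=1-\pi_\ell$ if $Y=1$, and $w=\pi_\ell$ otherwise. Then $Q(\theta)=E\{wg(\theta)^+\}$. The factor $w$ also enters the two sample averages displayed in \eqref{eq:update} and the last term of \eqref{eq:eta}.

\begin{theorem}\label{th:w}
With these definitions, Theorem~\ref{th:main} and Proposition~\ref{pr:full} hold for principal weighted support vector machines.
\end{theorem}

\section{Counterexamples}\label{sec:ex}

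Let $Y$, $Z$ and $\varepsilon$ be independent, with $Y$ uniform on $\{-1,1\}$ and $Z\sim N(0,I_{p-1})$. Let $\varepsilon$ have finite variance and a bounded, continuous, positive density $f$, scaled so that $E(\varepsilon\mid\varepsilon>0)=1$. Put $U=1-\varepsilon$ and $X=(YU,Z\trans)\trans$. We use $H=H_0$ and the single dividing point $0$, so that $W=(U,YZ\trans,-Y)\trans$.

Suppose first that $\lambda\to\infty$. Since $E\{WI(\varepsilon>0)\}=0$, the minimizer $\theta_*$ is the first coordinate vector $e_1$. By \eqref{eq:J} below, $J$ is continuous near $e_1$ and $J(e_1)=f(0)I$. By symmetry and the implicit function theorem, $\theta_0=\{1+O(1/\lambda)\}e_1$.

Models I and II have $k\ge2$ and $\log_m n\to1$, so that $B=1$ is eventually admissible for any $C_0$. We use the coordinates of Step 1 in the Appendix, which changes an initial value only by $O_P(n^{-1/2})$. Let $K_h(s)=sH(s/h)$ and $h=m^{-1/2}$. For a nonrandom initial value $\theta=\{1+o(1)\}e_1$, equation \eqref{eq:update} and Chebyshev's inequality give
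\begin{equation}\label{eq:one}
\theta^+-\theta=\{f(0)I+o_P(1)\}^{-1}\big[E\{WK_h'(g(\theta))\}-\hat\Omega\theta+O_P(n^{-1/2})\big].
\end{equation}
Indeed, the entries of the averaged matrix have variance $O\{1/(nh)\}$, and those of the averaged vector have variance $O(1/n)$.

\medskip\noindent
\emph{Model I: a continuous density is not enough.} Let $\omega$ be odd and continuous, with $|\omega|\le1/2$ and $\omega(s)=1/\log(1/s)$ for small $s>0$. Obtain $f$ by multiplying the standard normal density by $1+\omega$ and rescaling. Then $f'(s)\sim c/(|s|\log^2|s|)$ as $s\to0$, with $c>0$. The density of $X$ given $Y$ is continuous and lies between two positive multiples of a normal density. Hence Assumptions 1--5 of JYY hold, by dominated convergence.

Take $k=\lceil\log^6m\rceil$, $\lambda=2m^{2/3}$ and $\theta=e_1$. Integration by parts gives
\[
E\{WK_h'(\varepsilon)\}=e_1\int_{-h}^h\{s^+-K_h(s)\}\{(1-s)f(s)\}'\,ds .
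\]
Since $s^+-K_h(s)=|s|\,|I(s>0)-H(s/h)|$, the integral is positive and of exact order $h/\log^2h$. This is the order of $n^{-1/2}\log m$, whereas $1/\lambda=o(n^{-1/2})$. By \eqref{eq:one}, the $(1,1)$ entry of $n^{1/2}(\widetilde M_{(1)}-M_0)$ tends to infinity in probability.

\medskip\noindent
\emph{Model II: fewer than four moments are not enough.} Let $p=1$, and let $\varepsilon$ be a rescaled Student variable with $r\in(2,4)$ degrees of freedom. Assumptions 1--2 of JYY hold, their Assumptions 3--5 are vacuous, and $f$ is Lipschitz. Take $k=2$, $\lambda=\log n$ and $\theta=\theta_0$.

The expectation in \eqref{eq:one} is $\Omega\theta_0+O(h)$, so the bracket is $(\Omega-\hat\Omega)\theta_0+O_P(n^{-1/2})$. As $X^2$ has tail index $r/2$, the variable $n^{1-2/r}(\hat\Sigma-\Sigma)$ converges to a nondegenerate stable law. Because $1-2/r<1/2$, it follows that $n^{1/2}|\widetilde M_{(1)}-M_0|\to\infty$ in probability. We do not settle the case of exactly four moments.

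\medskip\noindent
\emph{Model III: the covariance formulas.} Let $p=2$, let $\varepsilon$ be centered normal, and fix $\lambda$. Then $A_*$ is diagonal and $\theta_0=ce_1$, where $c>0$ solves $2cEU^2/\lambda=E\{UI(cU<1)\}$. The second coordinate of $\eta_*$ is $YZ\{2cU/\lambda-I(cU<1)\}$, with variance
\[
P(cU<1)-4c^2EU^2/\lambda^2 .
\]
The formula of JYY gives $P(cU<1)$ instead, and so overstates the limiting variance of the $(2,1)$ entry of $\widetilde M_{(B)}$.

In the same model, for $\lambda$ fixed or tending to infinity, the $(1,1)$ entry of $\Sigma_V$ is positive. But a unit vector $\tilde\nu=e_1+O_P(n^{-1/2})$ satisfies $e_1\trans(\tilde\nu-e_1)=-\|\tilde\nu-e_1\|^2/2=O_P(n^{-1})$. So $\Sigma_V$ cannot be the limiting covariance of the unit eigenvector.

\section{Appendix}

\subsection{Regularity Conditions}

\noindent\textit{Assumption} 1. $E\|X\|^{4+\delta}<\infty$ for some $\delta>0$.

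\medskip\noindent\textit{Assumption} 2. $\lambda\to\lambda_*\in(0,\infty]$. For each $\ell$, the function $L_*$ has a minimizer $\theta_*$. Near $\theta_*$ the Hessian $J$ of $Q$ exists and is H\"older continuous with some exponent $\alpha\in(0,1]$, and $A_*$ is nonsingular.

\medskip\noindent\textit{Assumption} 3. $H$ has a Lipschitz derivative, $m\to\infty$, and the bandwidths are \eqref{eq:band}.

\medskip\noindent\textit{Assumption} 4. $M_0$ and $M_*$ have rank $d$, and $a_1>\cdots>a_d$.

\begin{remark}
JYY use exponential moments in proving their Lemmas 2 and 5. In proving their Lemmas 1--3 they use Lipschitz continuity of $H'$ and of the conditional density of one coordinate of $X$. Their condition $h\to0$ means $m\to\infty$. The limit $\theta_*$, the nonsingularity of $A_*$ and Assumption 4 serve to define the limiting covariances and the individual eigenvectors.

Their density condition implies the smoothness in Assumption 2 with $\alpha=1$. To see this, take $\mu=0$ and let the first coordinate of $\psi_*$ be nonzero. Let $f(\cdot\mid X_{-1},\tilde Y)$ be the conditional density of the first coordinate of $X$. In that coordinate, $\{g(\theta)>0\}$ is a half-line with endpoint $x_\theta=(t+\tilde Y-\psi_{-1}\trans X_{-1})/\psi_1$. Put $v_\theta=(x_\theta,X_{-1}\trans,-1)\trans$, so that $\nabla x_\theta=-v_\theta/\psi_1$. For bounded continuous $f$, differentiating $\nabla Q=-E[wWI\{g(\theta)>0\}]$ gives
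\begin{equation}\label{eq:J}
J(\theta)=|\psi_1|^{-1}E\{w\,v_\theta v_\theta\trans f(x_\theta\mid X_{-1},\tilde Y)\},
\end{equation}
with $w=1$ in the unweighted case. Near $\theta_*$, both $v_\theta$ and its derivative are $O(1+\|X\|)$. So $J$ is Lipschitz there when $f$ is uniformly Lipschitz, hence bounded, and $E\|X\|^3<\infty$.
\end{remark}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:w}]
Fix $\ell$, and set $w=1$ in the unweighted case. The letters $C,c$ denote positive constants independent of $n$. Note that $\|W\|\ge1$.

Let $F(\theta)=E[wWI\{g(\theta)>0\}]$. Since $-F$ is a subgradient of $Q$, we have $\nabla Q=-F$ and $\nabla F=-J$ near $\theta_*$. The convex functions $L$ converge locally uniformly to $L_*$, whose minimizer is unique because $A_*$ is positive definite. Hence $\theta_0\to\theta_*$. Therefore $\Omega\theta_0=F(\theta_0)$ for large $n$, and $A_0=\Omega+J(\theta_0)\to A_*$.

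\medskip\noindent\emph{Step 1: the update is a Newton step.}
Let $S$ be the linear map $(\psi,t)\mapsto(\psi,\,t+\psi\trans(\hat\mu-\mu))$. Then $\hat W=S\trans W$ and $S\trans\hat\Omega S=\hat\Omega$, so the vectors $S\hat\theta_{(b)}$ obey \eqref{eq:update} with $W,g$ in place of $\hat W,\hat g$. This map preserves $\psi$ and moves the initial value by $O_P(n^{-1/2})$. We may therefore use $W,g$ from now on.

For $z=(\theta,h)$, define
\[
G_n(z)=\hat\Omega\theta-E_n[wWH\{g(\theta)/h\}],\qquad G(z)=\Omega\theta-E[wWH\{g(\theta)/h\}],
\]
reading $H(x/0)$ as $I(x>0)$. For $h>0$, the Jacobians with respect to $z$ are
\[
\nabla G_n=(\hat\Omega,0)+E_nf_z,\quad \nabla G=(\Omega,0)+Ef_z,\quad
f_z=h^{-1}wH'(g/h)\,W\,(W\trans,\ g/h).
\]
Differentiation under $E$ is justified by
\begin{equation}\label{eq:env}
\|f_z\|\le Ch^{-1}\|W\|^2I(|g|\le h).
\end{equation}
Since $g+W\trans\theta=1$, the update \eqref{eq:update} is precisely
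\begin{equation}\label{eq:newton}
G_n(z)+\nabla G_n(z)\{(\theta^+,0)-z\}=0 .
\end{equation}

Put $\kappa=\delta/(32+8\delta)$ and $\tau=n^{-1/2-\kappa}$. We use two lemmas, proved in the next subsection.

\begin{lemma}\label{le:pop}
For some $r>0$, on $\calN=\{\|\theta-\theta_*\|\le r,\ 0\le h\le r\}$ the Jacobian $\nabla G$ exists and is bounded and $\alpha$-H\"older, uniformly in $n$. Moreover $\partial_\theta G(\theta_0,0)=A_0$ for large $n$, and on $\calN$
\begin{equation}\label{eq:slab}
E[\|W\|^2I\{|g(\theta)|\le h\}]\le Ch.
\end{equation}
\end{lemma}

\begin{lemma}\label{le:unif}
With probability tending to one, $\|\nabla G_n(z)-\nabla G(z)\|\le Cn^{-\kappa}$ for all $z\in\calN$ with $h\ge\tau$.
\end{lemma}

\noindent\emph{Step 2: the target of the iteration.}
Let
\[
z_1=(\theta_0,\tau),\qquad \xi=-A_0^{-1}G_n(z_1),\qquad \bar\theta=\theta_0+\xi .
\]
Define $\eta_0$ as $\eta_*$, with $(\lambda,\theta_0)$ in place of $(\lambda_*,\theta_*)$. By \eqref{eq:slab}, Markov's inequality and $\|\hat\mu-\mu\|^2=O_P(n^{-1})$,
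\[
G_n(z_1)=G_n(\theta_0,0)+O_P(\tau)=E_n\eta_0+O_P(\tau).
\]
Both $\eta_0$ and $\eta_*$ have mean zero. Also $P\{g(\theta_*)=0\}=0$ by \eqref{eq:slab}, so $E\|\eta_0-\eta_*\|^2\to0$ by dominated convergence. Hence
\begin{equation}\label{eq:xi}
\xi=-A_*^{-1}E_n\eta_*+o_P(n^{-1/2}).
\end{equation}

\noindent\emph{Step 3: one update.}
Fix $C_1\ge1$. Let $\mathcal E$ be the event on which the bound of Lemma~\ref{le:unif} holds, $\|\xi\|\le C_1n^{-1/2}$, and $\|\hat\theta_{(0)}-\bar\theta\|\le C_1m^{-1/2}$. Then $\liminf_nP(\mathcal E)\to1$ as $C_1\to\infty$. In Steps 3 and 4 we argue on $\mathcal E$ with $n$ large. The implied constants are nonrandom and may depend on $C_1$.

Put $\gamma=\min(\alpha/2,\kappa)$. Take any $z=(\theta,h)$ with $h\ge n^{-1/2}$ for which
\[
\rho=\max(\|\theta-\bar\theta\|,\,h)
\]
is small. Then $\xi=O(\rho)$, $n^{-\kappa}\le\rho^{2\gamma}$ and $\tau\le\rho^{1+2\gamma}$. The segment from $z_1$ to $z$ lies within $O(\rho)$ of $(\theta_0,0)$, and its bandwidth coordinate is at least $\tau$. On this segment, the two lemmas give $\nabla G_n=\nabla G(\theta_0,0)+O(\rho^{2\gamma})$. Integrating along it,
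\[
G_n(z)=G_n(z_1)+\nabla G_n(z)(z-z_1)+O(\rho^{1+2\gamma}).
\]
The matrix $A=\partial_\theta G_n(z)=A_0+O(\rho^{2\gamma})$ has a bounded inverse, so $\theta^+$ is well defined. Substituting the last display in \eqref{eq:newton} yields
\[
A(\theta^+-\theta_0)=A_0\xi+\tau\,\partial_hG_n(z)+O(\rho^{1+2\gamma})=A\xi+O(\rho^{1+2\gamma}).
\]
Consequently there is a constant $\rho_0\in(0,1)$ such that
\begin{equation}\label{eq:contract}
\|\theta^+-\bar\theta\|\le\rho^{1+\gamma}\qquad\text{whenever }\rho\le\rho_0 .
\end{equation}

\noindent\emph{Step 4: all updates.}
Let $\rho_b=\max(\|\hat\theta_{(b-1)}-\bar\theta\|,h_b)$ for $b\ge1$. Then $\rho_1\le C_1m^{-1/2}\le\rho_0$. Since $h_{b+1}=\max(h_b^2,n^{-1/2})$, induction with \eqref{eq:contract} gives $\rho_{b+1}\le\max(\rho_b^{1+\gamma},n^{-1/2})\le\rho_b$. Thus, for every $B\ge1$,
\[
\|\hat\theta_{(B)}-\bar\theta\|\le\rho_B^{1+\gamma}\le\max\big\{\rho_1^{(1+\gamma)^B},\ n^{-(1+\gamma)/2}\big\}.
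\]
Set $\beta=(1+\gamma)^{1/3}$ and $C_0=1/\log_2\beta$. For large $n$ we have $\rho_1\le m^{-1/(2\beta)}$. Every admissible $B$ satisfies $\beta^B\ge\log_mn$, so $(1+\gamma)^B=\beta^{3B}\ge\beta^2\log_mn$. Therefore
\begin{equation}\label{eq:final}
\|\hat\theta_{(B)}-\bar\theta\|\le n^{-\beta/2}\qquad\text{for all admissible }B .
\end{equation}
Neither $\beta$ nor $C_0$ depends on $C_1$, so \eqref{eq:final} holds with probability tending to one.

\medskip\noindent\emph{Step 5: the limit laws.}
Since $\beta>1$, \eqref{eq:xi} and \eqref{eq:final} give $\hat\psi_{(B),\ell}-\psi_{0,\ell}=E_ns_\ell+o_P(n^{-1/2})$. Drop the subscript $(B)$ and put $\Delta=\widetilde M-M_0$. Then
\[
\vect\,\Delta=(I_{p^2}+K_{p,p})\,E_n\sum_\ell\psi_{*,\ell}\otimes s_\ell+o_P(n^{-1/2}),
\]
and the central limit theorem gives the first assertion.

Let $\Pi=I_p-\widetilde\calV\widetilde\calV\trans$. As $M_0$ has rank $d$, Weyl's inequality gives $\|\Pi\widetilde M\|\le\|\Delta\|$ in operator norm. Hence $\Pi\calV_0=\Pi(\widetilde M-\Delta)\calV_0D_0^{-1}=O_P(n^{-1/2})$, and $\Pi\widetilde M\calV_0=\Pi\widetilde M\,\Pi\calV_0=O_P(n^{-1})$. It follows that
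\[
\overline\calV=(I_p-\Pi)\widetilde M\calV_0D_0^{-1}=\calV_0+\Delta\calV_0D_0^{-1}+O_P(n^{-1}).
\]
Since $(\calV_0,D_0)\to(\Gamma,D)$, this proves both claims about $\overline\calV$.

Finally, the unit eigenvector of a simple eigenvalue is a smooth function of a symmetric matrix near $M_*$. Its differential at $M_*$ is $\Delta\mapsto(a_jI_p-M_*)^\dagger\Delta\nu_j$ \citep{Mag85}. Thus $\vect(\widetilde\calV-\calV_0)=\Phi\,\vect\,\Delta+o_P(n^{-1/2})$, which is the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:full}]
We keep the weight $w$ and the coordinates of Step 1, and use a standard convexity argument \citep[cf.][]{HP93}. The sample objective is convex, with subgradient $G_n(\theta,0)$.

Apply the two lemmas to $H_0$ at bandwidth $2\tau$, and take the trace of $\partial_\theta G_n-\hat\Omega$. With probability tending to one, this gives $E_n[\|W\|^2I\{|g(\theta)|\le\tau\}]\le C\tau$ for all $\theta$ near $\theta_*$. Suppose that this bound holds, together with that of Lemma~\ref{le:unif} and $\|\xi\|\le C_1n^{-1/2}$. Integrating $\partial_\theta G_n$ from $z_1$, we get
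\[
G_n(\theta,0)=G_n(\theta,\tau)+O(\tau)=A_0(\theta-\bar\theta)+O(n^{-1/2-\gamma})
\]
uniformly on the sphere $\|\theta-\bar\theta\|=n^{-\beta/2}$. As $\beta<1+2\gamma$, for large $n$ we have $(\theta-\bar\theta)\trans G_n(\theta,0)>0$ on this sphere. By convexity every minimizer lies in the ball that it bounds. The claims now follow from \eqref{eq:xi} and \eqref{eq:final}.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{le:pop}]
We have $H(x/h)=\int_{-1}^1I(x>hu)H'(u)\,du$. For $0\le h<1$ and $|u|\le1$, the inequality $g(\theta)>hu$ is equivalent to $g\{\theta/(1-hu)\}>0$. By Fubini's theorem,
\[
G(\theta,h)=\Omega\theta-\int_{-1}^1F\Big(\frac{\theta}{1-hu}\Big)H'(u)\,du .
\]
Near $\theta_*$ the derivative $-J$ of $F$ is $\alpha$-H\"older, so the chain rule gives the claims about $\nabla G$.

In particular these claims hold for $H=H_0$. In that case the trace of $\partial_\theta G(\theta,2h)-\Omega$ is $E[w\|W\|^2H_0'\{g/(2h)\}]/(2h)$, which is therefore bounded. We have $H_0'\ge0$ everywhere and $H_0'\ge1/2$ on $[-1/2,1/2]$, and $w$ is bounded away from zero. This proves \eqref{eq:slab} for $h>0$, after reducing $r$. The case $h=0$ follows by letting $h\downarrow0$.
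\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:unif}]
As $\hat\Omega-\Omega=O_P(n^{-1/2})$, it suffices to bound $(E_n-E)f_z$. Let $T=n^{1/(4+\delta)}$, so that $T^2/\tau=n^{1-3\kappa}$. Replace $f_z$ by $f_zI(\|W\|\le T)$. Since $nP(\|W\|>T)\to0$, with probability tending to one this changes none of the sample averages. By \eqref{eq:env}, it changes the expectations by at most $C\tau^{-1}T^{-2-\delta}=Cn^{-3\kappa}$.

Let $\phi_z$ be an entry of the truncated matrix. By \eqref{eq:env} and \eqref{eq:slab}, $|\phi_z|\le Cn^{1-3\kappa}$ and $E|\phi_z|\le C$. Hence $E\phi_z^2\le Cn^{1-3\kappa}$. Bernstein's inequality with $x=n^{-\kappa}$ gives
\[
P\{|(E_n-E)\phi_z|>x\}\le2\exp\Big(-\frac{nx^2}{2E\phi_z^2+2x\|\phi_z\|_\infty}\Big)\le2\exp(-cn^{\kappa}).
\]
On $\calN\cap\{h\ge\tau\}$, the map $z\mapsto\phi_z$ has Lipschitz constant at most $CT^3/\tau^3\le Cn^3$. A union bound over an $n^{-4}$-net of this set, which has polynomially many points, finishes the proof.
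\end{proof}

\begin{thebibliography}{99}

\bibitem[Bickel(1975)]{Bic75}
Bickel, P. J. (1975). One-step Huber estimates in the linear model. \emph{Journal of the American Statistical Association}, 70, 428--434.

\bibitem[Chen et~al.(2019)]{CLZ}
Chen, X., Liu, W. and Zhang, Y. (2019). Quantile regression under memory constraint. \emph{The Annals of Statistics}, 47, 3244--3273.

\bibitem[Cook(1998)]{Cook98}
Cook, R. D. (1998). \emph{Regression Graphics}. Wiley, New York.

\bibitem[Fernandes et~al.(2021)]{FGH}
Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. \emph{Journal of Business \& Economic Statistics}, 39, 338--357.

\bibitem[Hjort and Pollard(1993)]{HP93}
Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

\bibitem[Horowitz(1998)]{Hor98}
Horowitz, J. L. (1998). Bootstrap methods for median regression models. \emph{Econometrica}, 66, 1327--1351.

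\bibitem[Jin et~al.(2019)]{JYY}
Jin, J., Ying, C. and Yu, Z. (2019). Distributed estimation of principal support vector machines for sufficient dimension reduction. arXiv:1911.12732.

\bibitem[Li et~al.(2011)]{LAL}
Li, B., Artemiou, A. and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. \emph{The Annals of Statistics}, 39, 3182--3210.

\bibitem[Li(1991)]{Li91}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association}, 86, 316--327.

\bibitem[Magnus(1985)]{Mag85}
Magnus, J. R. (1985). On differentiating eigenvalues and eigenvectors. \emph{Econometric Theory}, 1, 179--191.

\bibitem[Qi et~al.(2000)]{QSZ}
Qi, L., Sun, D. and Zhou, G. (2000). A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. \emph{Mathematical Programming}, 87, 1--35.

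\bibitem[Robinson(1988)]{Rob88}
Robinson, P. M. (1988). The stochastic difference between econometric statistics. \emph{Econometrica}, 56, 531--548.

\bibitem[Shin et~al.(2017)]{Shin17}
Shin, S. J., Wu, Y., Zhang, H. H. and Liu, Y. (2017). Principal weighted support vector machines for sufficient dimension reduction in binary classification. \emph{Biometrika}, 104, 67--81.

\bibitem[Tan et~al.(2022)]{TBZ}
Tan, K. M., Battey, H. and Zhou, W.-X. (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. \emph{Journal of Machine Learning Research}, 23; arXiv:2110.13113.

\bibitem[Wang et~al.(2019)]{WYCL}
Wang, X., Yang, Z., Chen, X. and Liu, W. (2019). Distributed inference for linear support vector machine. \emph{Journal of Machine Learning Research}, 20(113), 1--41.

\bibitem[Xia et~al.(2002)]{Xia02}
Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. \emph{Journal of the Royal Statistical Society, Series B}, 64, 363--410.

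\end{thebibliography}

\end{document}
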